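# DEGREE THEORY AND A FREDHOLM ALTERNATIVE WITHOUT COMPACTNESS FOR DIFFERENCES OF CONVEX ORDER LIPSCHITZ OPERATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

An integer degree is constructed for proper mappings $I+K+g_1-g_2$ in a separable reflexive Banach lattice, where $K$ is compact and $g_1,g_2$ are convex and order Lipschitz. No compactness, smoothness or smallness is required of $g_1,g_2$. Invariance of domain for locally proper mappings of this form is shown to hold in an order complete Banach lattice exactly when the norm is order continuous. Local properness can be omitted exactly when order intervals are compact. For order continuous norms, a Lipschitz stability estimate therefore implies solvability, and it yields Kuhn–Tucker conditions for infinite dimensional equality constraints.

*Mathematics subject classification*: Primary 47 H 11, 49 J 52; Secondary 46 B 42, 90 C 48.

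## 1. Introduction and summary

A multiplier rule for an infinite dimensional equality constraint rests on an existence theorem, since the constraint equation must be solved for perturbed data. Building on Clarke [6] and Kusraev [15], Reiland [21] studied generalized gradients of order Lipschitz mappings into order complete vector lattices. His Kuhn–Tucker theorem admits equality constraints, but existence enters it as a hypothesis on the contingent cone of the feasible set. Here we develop an existence theory for equations

$$(1.1)\qquad F(x)=Ax+K(x)+g_1(x)-g_2(x)=y,$$

where $A$ is a linear Fredholm operator of index zero, $K$ is compact, and $g_1,g_2$ are convex and order Lipschitz. A typical $g_i$ is a supremum of integral operators with uniformly bounded kernels, as in a Bellman equation. On $L^2[0,1]$ each of these operators is Hilbert–Schmidt, yet their supremum need not be compact.

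The established theories ask for more. The Leray–Schauder degree requires compactness, and its extension by Nussbaum [17, 18] requires a locally condensing perturbation. Smale [22] and Elworthy–Tromba [10] treat proper Fredholm mappings that are smooth. Benevieri, Calamai and Furi [3] allow perturbations of these that are small in measure of noncompactness. Browder [5] and Petryshyn [19] assume monotonicity or approximation properties. Nonsmooth inverse function theorems, such as those in [6, 11, 12, 13], require regularity of a whole generalized derivative. In finite dimensions Kummer [14] needs only a lower Lipschitz estimate, because Brouwer's invariance of domain is available.

We prove that for (1.1), in a lattice with order continuous norm, local properness is enough for invariance of domain. In separable reflexive lattices, with $A=I$, properness gives an integer degree. The idea is that the points where $g_1-g_2$ fails to be locally condensing can be avoided: a small compact perturbation moves all solutions off them, along an entire homotopy.

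The closest earlier work on these operators is Borwein's theorem [4] on their generic Fréchet differentiability; see also Veselý and Zajíček [24] for delta-convex mappings. Genericity is not sufficient here, since a nowhere dense set can separate the space. Our decomposition of the singular set is modelled on an argument of Preiss and Zajíček [20] for convex functions. Convexity is essential to the proof, and the case of arbitrary order Lipschitz perturbations is not settled.

Section 2 states the results and gives one short proof. Section 3 contains the other proofs and the examples, and Section 4 is a summary.

## 2. Main results

### 2.1. THE DEGREE

Throughout, $X$ is a real Banach space and $V$ is an order complete Banach lattice. Standard facts about such lattices are taken from [1]. The norm of $V$ is order continuous if and only if order intervals are weakly compact. This is so for reflexive lattices and for $L^1$.

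**DEFINITION 1.** A mapping $g:X\to V$ is *order Lipschitz* if, for some $k\in V_+$,

$$(2.1)\qquad |g(x)-g(x')|\le \|x-x'\|\,k\qquad(x,x'\in X).$$

Near each point, (2.1) is equivalent to [21, Definition 1], as one sees by using directions of a fixed norm. A convex mapping satisfying (2.1) on a ball $B$ extends to $X$, with both properties, by $x\mapsto\inf_{y\in B}(g(y)+\|x-y\|k)$. So nothing is lost in local statements by working with globally defined mappings.

For convex order Lipschitz $g$, the generalized gradient of [21] is the subdifferential

$$\partial g(x)=\{T\in L(X,V): T(x'-x)\le g(x')-g(x)\text{ for all }x'\}.$$

It is nonempty by the Hahn–Banach–Kantorovich theorem [23], and its members satisfy $|Th|\le\|h\|k$.

A mapping is *compact* if it is continuous and sends bounded sets to relatively compact sets. A continuous mapping on a closed set is *proper* if every sequence with convergent image has a convergent subsequence. Proper mappings send closed sets to closed sets. On bounded domains they remain proper when a compact mapping is added. A mapping on an open set is *locally proper* if it is proper on some closed ball about each point.

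**DEFINITION 2.** Let $\Omega\subset V$ be bounded and open. A *d.c. field* on $\overline\Omega$ is a mapping $I+K+g_1-g_2$, where $K:\overline\Omega\to V$ is compact and $g_1,g_2:V\to V$ are convex and order Lipschitz. A *d.c. homotopy* is a mapping

$$H(x,t)=x+K(x,t)+g_1(x,t)-g_2(x,t)$$

on $\overline\Omega\times[0,1]$, where $K$ is compact and $g_1,g_2$ are convex and order Lipschitz on $V\times\mathbb R$.

Let $\chi$ denote Kuratowski's measure of noncompactness. Call $F$ *tame at* $x$ if there are $q<1$ and a neighborhood $N$ of $x$ such that $\chi((I-F)(B))\le q\chi(B)$ for all $B\subset N$. For a homotopy the same definition is applied to $(x,t)\mapsto x-H(x,t)$, with the maximum norm on $V\times\mathbb R$. The tame points form a relatively open set, which is unchanged when a compact mapping is added.

If $F$ is tame on an open set $U$ and its zero set in $U$ is compact, we write $d(F,U)$ for Nussbaum's fixed point index of $I-F$ on $U$.

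**PROPOSITION 1.** *Let $V$ be separable and reflexive, and let $H$ be a proper d.c. homotopy. There are compact mappings $P:\overline\Omega\times[0,1]\to V$, of arbitrarily small supremum norm, such that $H+P$ is tame at each of its zeros in $\Omega\times[0,1]$.*

**THEOREM 1.** *Let $V$ be a separable reflexive Banach lattice. To every proper d.c. field $F$ on $\overline\Omega$ and every $y\notin F(\partial\Omega)$ one can assign an integer $\deg(F,\Omega,y)$, independent of the decomposition of $F$, with the following properties.*

(a) *If $F$ is tame on an open set $U\subset\Omega$ containing $F^{-1}(y)$, then $\deg(F,\Omega,y)=d(F-y,U)$. In particular, $\deg$ extends the Leray–Schauder degree.*

(b) *If $\deg(F,\Omega,y)\ne0$, then $y\in F(\Omega)$.*

(c) *If $\Omega_1,\Omega_2\subset\Omega$ are disjoint open sets whose union contains $F^{-1}(y)$, then $\deg(F,\Omega,y)=\deg(F,\Omega_1,y)+\deg(F,\Omega_2,y)$.*

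(d) *If $H$ is a proper d.c. homotopy, $y(\cdot)$ is continuous, and $y(t)\notin H(\partial\Omega,t)$ for all $t$, then $\deg(H(\cdot,t),\Omega,y(t))$ is constant.*

(e) *If $F$ is injective on $\overline\Omega$, then $\deg(F,\Omega,y)$ is odd for all $y\in F(\Omega)$, and $F(\Omega)$ is open.*

**REMARK.** By Proposition 1, properties (a) and (d) determine the degree uniquely.

### 2.2. INVARIANCE OF DOMAIN AND OPTIMALITY CONDITIONS

We now drop separability and reflexivity. A mapping from an open subset of $X$ into $V$ is *admissible* if it has the form (1.1), with $A$ Fredholm of index zero, $K$ compact, and $g_1,g_2$ convex and order Lipschitz.

**THEOREM 2.** *Let $V$ be an order complete Banach lattice.*

(a) *Every injective, locally proper, admissible mapping into $V$ is open if and only if the norm of $V$ is order continuous.*

(b) *Every injective admissible mapping into $V$ is open if and only if the order intervals of $V$ are compact.*

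A continuous injective open mapping has a continuous inverse on an open set, and so is locally proper. Hence, for order continuous norms, an injective admissible mapping is open *if and only if* it is locally proper.

**COROLLARY 1 (FREDHOLM ALTERNATIVE).** *Let $V$ have order continuous norm. Let $F$ be admissible on an open set $U$, and suppose that for some $\kappa>0$*

$$(2.2)\qquad \|F(x)-F(x')\|\ge\kappa\|x-x'\|\qquad(x,x'\in U).$$

*If $U$ contains the closure of the open ball $B(x,r)$, then $F(B(x,r))\supset B(F(x),\kappa r)$. If $U=X$, then $F(x)=y$ has a unique solution for every $y\in V$.*

**PROOF.** By (2.2), $F$ is injective and is proper on closed balls. It is therefore open. The ball $B(F(x),\kappa r)$ misses the image of the sphere of radius $r$ about $x$. Its intersection with $F(B(x,r))$ is thus nonempty, open and relatively closed. ∎

The estimate (2.2) also serves as a constraint qualification. Let $Y$ be a Banach space, let $C\subset Y$ be convex, and consider the problem

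$$(2.3)\qquad\text{minimize } f(z)\ \text{ subject to }\ G(z)=0,\quad z=(x,u)\in X\times C.$$

Here $G=A+g_1-g_2$, the operator $A\in L(X\times Y,V)$ restricts to a Fredholm operator of index zero on $X$, and $g_1,g_2:X\times Y\to V$ are convex and order Lipschitz.

**THEOREM 3 (KUHN–TUCKER CONDITIONS).** *Let $V$ have order continuous norm. Let $\bar z$ be a local solution of (2.3), with $f$ Lipschitz near $\bar z$. Suppose that $\|G(x,u)-G(x',u)\|\ge\kappa\|x-x'\|$ for some $\kappa>0$ and all $(x,u),(x',u)$ near $\bar z$. Then for every $T_1\in\partial g_1(\bar z)$ and $T_2\in\partial g_2(\bar z)$ there are $\mu_1,\mu_2\in V_+^*$ such that*

$$0\in\partial f(\bar z)+\mu_1\big(A+\partial g_1(\bar z)-T_2\big)-\mu_2\big(A+T_1-\partial g_2(\bar z)\big)+N_{X\times C}(\bar z).$$

Here $\partial f$ is Clarke's gradient and $N$ is the normal cone. Conditions of this form are familiar from quasidifferential calculus [9]. If $g_1,g_2$ are Gâteaux differentiable at $\bar z$, this is the usual rule with the single multiplier $\mu_1-\mu_2$.

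## 3. Examples and proofs

### 3.1. PROOFS FOR SECTION 2.1

In this subsection $V$ is separable and reflexive, $X=V\times\mathbb R$, and $V$ is identified with $V\times\{0\}$. Fix a proper d.c. homotopy $H$, and $k$ such that (2.1) holds for both $g_1$ and $g_2$. Since $V$ is separable, it has a strictly positive functional $\varphi\in V^*$. We write $B_W$ for the closed unit ball of a space $W$.

**LEMMA 1.** (i) *For every $\varepsilon>0$ there is $\eta>0$ such that $|v|\le2k$ and $\varphi(|v|)\le\eta$ imply $\|v\|\le\varepsilon$.*

(ii) *The operators in $\partial g_i(z)$ are compact. As $z$ and $i$ vary, they form a norm separable set.*

**PROOF.** (i) Let $|v_n|\le2k$ and $\varphi(|v_n|)\le2^{-n}$. The elements $u_n=\sup_{j\ge n}|v_j|$ decrease, and $\varphi(u_n)\le2^{1-n}$ by order continuity. Thus $u_n\downarrow0$, so $\|v_n\|\le\|u_n\|\to0$. This proves (i).

(ii) By Kakutani's theorem, the ideal generated by $k$ is a space of continuous functions on a compact set, with unit $k$. On it $\varphi$ is a finite measure. An operator $T\in\partial g_i(z)$ is bounded into this space. If $h_n\to0$ weakly, the functions $Th_n$ are uniformly bounded and tend to zero pointwise. Hence $\varphi(|Th_n|)\to0$, and $\|Th_n\|\to0$ by (i). As $X$ is reflexive, $T$ is compact. The space of compact operators from $X$ to $V$ is separable because $X^*$ and $V$ are. ∎

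Fix $\eta$ corresponding to $\varepsilon=1/32$ in Lemma 1. The function $c=\varphi\circ(g_1+g_2)$ is convex; let $L$ be a Lipschitz constant for it. Define the *singular set* $S$ to consist of all $z\in X$ such that

$$(3.1)\qquad\sup_{h\in B_W}\,[c(z+sh)-c(z)]\ge\eta s$$

for every $s>0$ and every closed subspace $W\subset V$ of finite codimension. The set $S$ is closed.

**LEMMA 2.** *Every $z\notin S$ has a neighborhood $N$ such that $\chi((g_1-g_2)(B))\le\frac12\chi(B)$ for all $B\subset N$.*

**PROOF.** Choose $s$ and $W$ for which (3.1) fails, and choose $T_i\in\partial g_i(z)$. Since $T_i$ is compact, we may shrink $W$ so that $\varphi T_i=0$ on $W$ and $\|T_i|_W\|\le1/32$. For $h\in B_W$ the elements

$$r_i=s^{-1}[g_i(z+sh)-g_i(z)]-T_ih$$

lie in $[0,2k]$ and satisfy $\varphi(r_1+r_2)<\eta$. Hence $\|r_i\|\le1/32$. Since $g_i$ is Lipschitz, there is a ball $N$ about $z$ such that

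$$\|s^{-1}[g_i(x+sh)-g_i(x)]\|\le1/8\qquad(x\in N,\ h\in B_W).$$

This quotient dominates $Th$ for each $T\in\partial g_i(x)$. Therefore $\|(Th)^+\|\le\|h\|/8$ for all $h\in W$, $x\in N$ and $T\in\partial g_i(x)$.

For $x,x'\in N$, $T\in\partial g_i(x)$ and $T'\in\partial g_i(x')$, convexity gives

$$(3.2)\qquad T(x'-x)\le g_i(x')-g_i(x)\le T'(x'-x).$$

Write $x'-x=h+u$ with $h\in W$. Estimating positive and negative parts separately, we obtain

$$\|g_i(x')-g_i(x)\|\le\tfrac14\|h\|+2\|k\|\,\|u\|.$$

Given $\tau>0$, cover $B$ by finitely many subsets of diameter less than $\chi(B)+\tau$ whose images in the finite dimensional space $X/W$ have diameter less than $\tau$. For two points in one such subset we can take $\|u\|<\tau$ and $\|h\|<\chi(B)+2\tau$. Add the estimates for $i=1,2$ and let $\tau\to0$. ∎

Thus $H$ is tame off $S$. The next lemma splits $S$ into pieces on which $g_1-g_2$ is nearly affine and which are almost supported by weakly null functionals.

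**LEMMA 3.** *For every $\varepsilon>0$, the set $S$ is a countable union of closed sets $Z$ with the following properties.*

(i) *For some compact linear $T:X\to V$, the mapping $R=g_1-g_2-T$ is $\varepsilon$-Lipschitz on $Z$.*

(ii) *For each $z$ in a dense subset of $Z$ there are weakly null sequences $h_n\in B_V$ and $w_n\in 2LB_{X^*}$, and numbers $\delta_n\to0$, such that $\liminf w_n(h_n)\ge\eta$ and*

$$w_n(z'-z)\le\varepsilon\|z'-z\|+\delta_n\qquad(z'\in Z).$$

*Moreover, $S$ has empty interior.*

**PROOF.** Let $z\in S$. Apply (3.1) with $s=1/n$, taking for $W$ the common kernel of the first $n$ terms of a dense sequence in $V^*$. This gives a weakly null sequence $h_n\in B_V$ with

$$n[c(z+h_n/n)-c(z)]\ge\eta-1/n.$$

Choose $a_n\in\partial c(z+h_n/n)$. Then $\|a_n\|\le L$, $a_n(h_n)\ge\eta-1/n$, and

$$(3.3)\qquad a_n(z'-z)\le c(z')-c(z)+2L/n\qquad(z'\in X).$$

Pass to a subsequence along which $a_n$ converges weakly, say to $a_z$. By (3.3), $a_z\in\partial c(z)$. Put $w_n=a_n-a_z$, so that $\liminf w_n(h_n)\ge\eta$. Choose also $T_{i,z}\in\partial g_i(z)$.

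By separability, $S$ splits into countably many sets on each of which $a_z$, $T_{1,z}$ and $T_{2,z}$ have norm oscillation at most $\varepsilon/4$. Fix one such set and a point $z_0$ in it. By (3.2), each $g_i-T_{i,z_0}$ is $(\varepsilon/2)$-Lipschitz on this set. This gives (i) with $T=T_{1,z_0}-T_{2,z_0}$.

For $z,z'$ in the set we have $c(z')-c(z)\le a_{z'}(z'-z)$. So (3.3) yields

$$w_n(z'-z)\le(a_{z'}-a_z)(z'-z)+2L/n,$$

which is the inequality in (ii). Now let $Z$ be the closure of the set.

Finally, take $\varepsilon<\eta$. For $z$ as in (ii) and any $\rho>0$, we have $z+\rho h_n\notin Z$ for large $n$. Each $Z$ is therefore nowhere dense, and Baire's theorem gives the last assertion. ∎

Put $\tau=\eta/20$, and fix the decomposition of Lemma 3 for some $\varepsilon\le1/2$ with $2\varepsilon(1+2L)\le\tau$. We shall repeatedly use Dugundji's theorem: a continuous mapping from a closed subset of a metric space into a normed space has a continuous extension with values in the convex hull of its range [8, §7].

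**LEMMA 4.** *Let $Z$ be one of the pieces and let $Z_0=Z\cap(\overline\Omega\times[0,1])$. For every $\delta>0$ there is a compact $P:\overline\Omega\times[0,1]\to V$ with $\|P\|_\infty\le4\delta$ such that $H+P$ has no zero in $Z_0$.*

**PROOF.** We may assume $Z_0\ne\varnothing$.

*Step 1. Reduction to a compact mapping.* Put $\Psi(z)=z+R(z)$ for $z\in Z$. This mapping preserves the coordinate $t$. It is bi-Lipschitz onto a closed set $M$, and its inverse is $2$-Lipschitz. If $z$ is as in Lemma 3(ii) and $y=\Psi(z)$, the choice of $\varepsilon$ gives

$$(3.4)\qquad w_n(y'-y)\le\tau\|y'-y\|+\delta_n\qquad(y'\in M).$$

Such points $y$ are dense in $M$. On the closed bounded set $M_0=\Psi(Z_0)$ we have

$$H(\Psi^{-1}(v,t))=v-G(v,t),\qquad G=-(K+T)\circ\Psi^{-1},$$

and $G$ is compact. It suffices to find a compact $G'$ on $M_0$, within $4\delta$ of $G$, such that $v\ne G'(v,t)$ on $M_0$. We can then take for $P$ an extension of $(G-G')\circ\Psi$.

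*Step 2. A one-dimensional solution set.* Extend $G$ to $V\times[0,1]$ with relatively compact range. Approximate it within $\delta$ by a bounded continuous mapping $G_1$ into a finite dimensional subspace $E\subset V$. Let $\Pi:V\to E$ be a bounded projection. Let $D\subset E$ be a closed cube containing all points of $E$ within $2\delta$ of the range of $G_1$.

Choose a piecewise affine $G_2:D\times[0,1]\to E$, within $\delta$ of $G_1$, for which

$$\Gamma=\{(e,t)\in D\times[0,1]:e=G_2(e,t)\}$$

is a finite union of segments and points. This is achieved by adding a small generic constant to a piecewise affine approximation. Indeed, on each simplex the affine mapping $e-G_2(e,t)$ either has full rank, so that its zeros lie on a line, or misses a generic value.

By compactness of $D\times[0,1]$ there is $\rho\in(0,\delta]$ such that $\|G_1(v,t)-G_1(\Pi v,t)\|\le\delta$ on the closed set

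$$N=\{(v,t)\in V\times[0,1]:\Pi v\in D,\ \|v-\Pi v\|\le\rho\}.$$

Extend $G_2(\Pi v,t)-G_1(v,t)$ from $N$ to $V\times[0,1]$, with values in $2\delta B_E$, and add the extension to $G_1$. The result is a continuous $G_3:V\times[0,1]\to D$ which equals $G_2(\Pi v,t)$ on $N$.

*Step 3. Moving $\Gamma$ off $M$.* Triangulate $\Gamma$ with edges of length at most $\rho$. Let $\gamma_1,\dots,\gamma_m$ be the vertices at distance less than $3\rho$ from $M$. For each $i$ choose $y_i\in M$ at which (3.4) is available, with $\|y_i-\gamma_i\|<3\rho$.

The sequence $(h_n)$ associated with $y_i$ is weakly null, so $\Pi h_n\to0$. After a perturbation tending to zero in norm, we may assume that it lies in $B_V\cap\ker\Pi$. The associated functionals $w_n$ tend to zero uniformly on compact sets. Taking successively, for each $i$, a sufficiently late term of its sequence, we obtain pairs $(h^i,w^i)$ with

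$$w^i(h^i)\ge\eta-\tau,\qquad |w^i(h^j)|\le\tau\ \ (j\ne i),\qquad |w^i(\gamma-y_i)|\le\tau\rho\ \ (\gamma\in\Gamma),$$

$$(3.5)\qquad w^i(y-y_i)\le\tau\|y-y_i\|+\tau\rho\qquad(y\in M).$$

Put $p(\gamma_i)=\rho h^i$, put $p=0$ at the other vertices, and interpolate affinely along the edges. Then $\|p\|\le\rho$.

Suppose that $y=\gamma+p(\gamma)$ belongs to $M$ for some $\gamma\in\Gamma$. The vertices of a simplex containing $\gamma$ are within $2\rho$ of $y$, so they are among the $\gamma_i$. There are at most two of them, so one, say $\gamma_i$, has barycentric weight at least $1/2$. Consequently

$$w^i(y-y_i)\ge\rho\left(\frac{\eta-\tau}2-\frac\tau2-\tau\right)=8\tau\rho.$$

But $\|y-y_i\|\le5\rho$, so (3.5) bounds the same number by $6\tau\rho$. This contradiction proves that

$$(3.6)\qquad\gamma+p(\gamma)\notin M\qquad(\gamma\in\Gamma).$$

*Step 4. Conclusion.* Extend $p$ to $E\times[0,1]$, with values of norm at most $\rho$ in a finite dimensional subspace of $\ker\Pi$. If $\Gamma$ is empty, take $p=0$. Define

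$$G'(v,t)=G_3(v,t)+p(\Pi v,t).$$

This mapping is compact and is within $4\delta$ of $G$. If $v=G'(v,t)$, then $\Pi v=G_3(v,t)\in D$ and $v-\Pi v=p(\Pi v,t)$. Thus $(v,t)\in N$, and hence $\gamma=(\Pi v,t)$ lies in $\Gamma$. By (3.6), $(v,t)=\gamma+p(\gamma)\notin M_0$. ∎

**PROOF OF PROPOSITION 1.** The compact mappings $\overline\Omega\times[0,1]\to V$ form a Banach space under the supremum norm. For each piece $Z$, consider the set of those $P$ for which $H+P$ has no zero in $Z_0$.

This set is dense. Indeed, the pieces do not depend on $K$, so Lemma 4 applies to every compact perturbation of $H$. It is open because $H+P$ is proper, so that $(H+P)(Z_0)$ is closed.

By Baire's theorem there are arbitrarily small $P$ for which $H+P$ has no zero in $S$. Lemma 2 completes the proof. ∎

For Theorem 1 we use the following properties of Nussbaum's index [17, 18]; see also [8, §9].

(N1) The index is additive over disjoint open sets, is unchanged when $U$ is replaced by a smaller neighborhood of the zero set, and vanishes if there are no zeros. It equals the Leray–Schauder index when $I-F$ is compact.

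(N2) If a homotopy is tame on a relatively open subset of $V\times[0,1]$ and has compact zero set there, then the indices on the two end sections agree.

(N3) An injective tame mapping has odd index at a zero. (With the zero at the origin, this is Borsuk's theorem applied through the homotopy $F(x/(1+t))-F(-tx/(1+t))$.)

**PROOF OF THEOREM 1.** Write $\Omega_F$ for the set of tame points of $F$ in $\Omega$. We first prove the following claim.

*If a proper d.c. homotopy $H$ has no zero on $\partial\Omega\times[0,1]$, and its ends $H_0,H_1$ are tame at their zeros, then $d(H_0,\Omega_{H_0})=d(H_1,\Omega_{H_1})$.*

The sets $H(\partial\Omega\times[0,1])$ and $H_i(\overline\Omega\setminus\Omega_{H_i})$, $i=0,1$, are closed and miss the origin. Choose $P$ as in Proposition 1, with norm smaller than their distances from the origin. Then (N2) applies to $H+P$ and to the two homotopies $H_i+sP(\cdot,i)$, $0\le s\le1$. Their zero sets are compact by properness. This proves the claim.

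Now let $F$ and $y$ be given. Apply Proposition 1 to the constant homotopy $F-y$ and restrict to $t=0$. We obtain a compact $P$ with $\|P\|_\infty<\operatorname{dist}(y,F(\partial\Omega))$ such that all zeros of $F-y+P$ lie in $\Omega_F$. Define

$$\deg(F,\Omega,y)=d(F-y+P,\Omega_F).$$

For two choices $P_0,P_1$, the claim applied to $F-y+(1-t)P_0+tP_1$ shows that the values agree. The definition does not refer to a decomposition of $F$.

Property (a) follows by taking $P=0$. Properties (b) and (c) follow from (N1) by taking $P$ small, because $F(\overline\Omega)$ and $F(\overline\Omega\setminus(\Omega_1\cup\Omega_2))$ are closed. For (d) it is enough to compare $t=0$ and $t=1$. Apply the claim to $H-y(t)+(1-t)P_0+tP_1$, where $P_0,P_1$ are sufficiently small perturbations defining the degrees at the ends.

For (e), let $x_0\in\Omega$. The singular set of a constant homotopy has the form $S_0\times\mathbb R$, so $\Omega_F$ is dense in $\Omega$ by Lemmas 2 and 3. Join $x_0$ to a point $x_1\in\Omega_F$ by a segment in $\Omega$. By injectivity, the image of this segment misses $F(\partial\Omega)$. Hence (d), (a) and (N3) show that

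$$\deg(F,\Omega,F(x_0))=\deg(F,\Omega,F(x_1))$$

is odd. By (d) and (b), every $y$ near $F(x_0)$ belongs to $F(\Omega)$. ∎

### 3.2. EXAMPLES AND PROOFS FOR SECTION 2.2

**EXAMPLE 1.** Let $V=L^p[0,1]$, $1\le p<\infty$. Let $(q_a)$ be any nonempty family of measurable kernels with $|q_a(s,t)|\le k(s)$, where $k\in V_+$, and let $(b_a)$ be order bounded in $V$. The lattice supremum

$$g(x)=\sup_a\Big(b_a+\int_0^1q_a(\cdot,t)x(t)\,dt\Big)$$

is convex and order Lipschitz. The operator of [21, Example 3] is of this kind. If $g_1,g_2$ are two such operators and $I+g_1-g_2$ satisfies (2.2) on $V$, then $x+g_1(x)-g_2(x)=y$ is solvable for every $y\in V$. No continuity of the kernels is needed.

**EXAMPLE 2.** Suppose that the norm of $V$ is order continuous but that some order interval is not compact. By weak compactness there are $k\in V_+$ and a normalized weakly null basic sequence $(v_j)$ with $|v_j|\le k/2$.

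After passing to a subsequence, there are bounded biorthogonal functionals $v_j^*\in V^*$ tending weak* to zero. To see this, extend the coordinate functionals to the band generated by $k$. This band is weakly compactly generated, so its dual ball is weak* sequentially compact [2]. Subtract a subsequential limit, which annihilates every $v_j$, and compose with the band projection.

Following a device of Lin and Sternfeld [16], put

$$\xi_j(x)=(v_j^*(x)-1/j)^+,\qquad\theta_j=\Big(\xi_j-\max_{i\ne j}\xi_i\Big)^+.$$

At most one $\theta_j(x)$ is nonzero. Let $m_1\ge m_2$ be the two largest terms of $(\xi_j)$. For any sequence $a=(a_j)$ in $[-k,k]$ we have

$$p_a:=\sup_{i\ne j}\,[\xi_j(3k+a_j)+\xi_i(k-a_j)]=(3m_1+m_2)k+\sum_j\theta_ja_j.$$

Indeed, the right side is the term whose indices $j,i$ realize $m_1,m_2$. It dominates the other terms with the same $j$. It is also at least $2(m_1+m_2)k$, which dominates every term with a different $j$. The supremum formula shows that $p_a$ is convex and order Lipschitz.

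Take $a_j=(\lambda_j-1)v_j$ with $0<\lambda_j\le3$. Then

$$F(x)=x+p_a(x)-p_0(x)=x+\sum_j(\lambda_j-1)\theta_j(x)v_j$$

is admissible. Since $\theta_j(F(x))=\lambda_j\theta_j(x)$, it is bijective. Its inverse is given by the same formula with $\lambda_j^{-1}$ in place of $\lambda_j$.

(i) If $\lambda_j=3$ for all $j$, then $F$ satisfies (2.2). For every $r>0$, the mapping $F-I$ doubles the measure of noncompactness of $\{rv_j\}$, in any equivalent norm. Thus even bi-Lipschitz d.c. fields need not be locally condensing perturbations of the identity.

(ii) If $\lambda_j=1/j$, then $F(v_j)\to0=F(0)$. The inverse is discontinuous, so $F$ is injective but not open at $0$.

In both cases the generalized gradient of $F-I$ at $0$, in the sense of [21], is $\{0\}$. For each $n$, the functions $\xi_1,\dots,\xi_n$ vanish near the origin. The difference quotients there in a direction $h$ are therefore bounded in modulus by $8\sup_{j>n}|v_j^*(h)|\,k$, which tends to zero. So that gradient alone cannot decide openness.

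**PROOF OF THEOREM 2.** Suppose first that the norm is order continuous, and let $F$ be injective, locally proper and admissible. The operator $A$ is an isomorphism plus an operator of finite rank, so we may assume $X=V$ and $A=I$. After translations it suffices to prove openness at $0$, with $K(0)=g_1(0)=g_2(0)=0$.

Let $B$ be an arbitrarily small closed ball about $0$ on which $F$ is proper, and let $y_n\to0$. We must show that $y_n\in F(B)$ for large $n$. We do so by passing to a separable reflexive lattice.

The set $Q=\overline{K(B)}\cup\{y_n:n\ge1\}$ is compact and contains $0$. Choose a separable closed sublattice $V_0$ that contains $Q$ and $k$ and is invariant under $g_1,g_2$. Its norm is order continuous. There is a null sequence $(u_j)$ in $V_0$ whose closed convex hull contains $Q$. Choose $\beta_j\to\infty$ with $\beta_ju_j\to0$.

Let $D$ be the convex solid hull in $V_0$ of $k$ and the vectors $\beta_ju_j$. For each $\varepsilon>0$, the set $D$ lies within $\varepsilon$ of an order interval, so it is relatively weakly compact. The Davis–Figiel–Johnson–Pełczyński construction [7], applied to a solid set [1, Chapter 5], gives a reflexive Banach lattice $W$ such that:

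- $W$ is an ideal of $V_0$;
- the inclusion of $W$ in $V_0$ is continuous;
- $D$ is a bounded subset of $W$.

The space $W$ is separable, since its unit ball is weakly homeomorphic to a weakly compact subset of $V_0$. Also $u_j\to0$ in $W$. Hence $Q$ is compact in $W$, and the two norm topologies agree on $Q$. In particular $y_n\to0$ in $W$.

Let $\Omega$ be an open ball about $0$ in $W$ with $\overline\Omega\subset B$. Then $K:\overline\Omega\to W$ is compact. Since $|g_i(x)|\le\|x\|_Vk$, the mappings $g_i$ send $W$ into $W$, and they are convex and order Lipschitz there. Thus $F$ is an injective d.c. field on $\overline\Omega$.

It is also proper in $W$. If $x_n\in\overline\Omega$ and $F(x_n)$ converges in $W$, then a subsequence of $(x_n)$ converges in $V$. Along it, $K(x_n)$ converges in $W$, and $g_i(x_n)$ is Cauchy in $W$ by (2.1). Therefore

$$x_n=F(x_n)-K(x_n)-g_1(x_n)+g_2(x_n)$$

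converges in $W$. By Theorem 1(e), $F(\Omega)$ is a neighborhood of $0$ in $W$, and so contains $y_n$ for large $n$.

Conversely, suppose that the norm is not order continuous. Since $V$ is order complete, there is a lattice embedding $J:\ell^\infty\to V$ [1, Chapter 4]. Extend its inverse to a bounded operator $J':V\to\ell^\infty$. If $\sigma$ is the right shift, then $g=J(\sigma-I)J'$ is linear and order Lipschitz. The operator $I+g$ acts as the shift on $J\ell^\infty$ and as the identity on $\ker J'$. It is an isomorphism onto a proper closed subspace, so it is injective and proper but not open. This proves (a).

If order intervals are compact, every order Lipschitz mapping is compact, and Schauder's invariance of domain theorem [8] applies. If they are not, either the preceding operator or Example 2(ii) is injective and not open. This proves (b). ∎

**PROOF OF THEOREM 3.** Write $\bar z=(\bar x,\bar u)$. Apply Corollary 1 to $G(\cdot,u)$ on a fixed small ball about $\bar x$. For $u$ near $\bar u$ we obtain $x(u)$ with $G(x(u),u)=0$, and

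$$\|x-x(u)\|\le\kappa^{-1}\|G(x,u)\|$$

for $x$ near $\bar x$. In particular $x(u)\to\bar x$ as $u\to\bar u$. Hence, for some $r>0$, the function $f+r\|G\|$ has a local minimum on $X\times C$ at $\bar z$.

Define convex mappings

$$M_1(z)=(A-T_2)(z-\bar z)+g_1(z)-g_1(\bar z),$$

$$M_2(z)=-(A+T_1)(z-\bar z)+g_2(z)-g_2(\bar z).$$

They vanish at $\bar z$ and satisfy $G\le M_1$ and $-G\le M_2$. Thus $\bar z$ is also a local minimum of $f+r\|M_1^+\|+r\|M_2^+\|$ on $X\times C$. Clarke's necessary condition and sum rule [6, §§2.3–2.4] give

$$0\in\partial f(\bar z)+\zeta_1+\zeta_2+N_{X\times C}(\bar z),$$

where $\zeta_i$ is a subgradient at $\bar z$ of the convex function

$$r\|M_i^+\|=\max\{\mu\circ M_i:\mu\in V_+^*,\ \|\mu\|\le r\}.$$

By the minimax theorem, $\zeta_i\in\partial(\mu_i\circ M_i)(\bar z)$ for some $\mu_i\in V_+^*$.

Order intervals are weakly compact, so $\partial M_i(\bar z)$ is compact in the weak operator topology. Hence $\mu_i\partial M_i(\bar z)$ is convex and weak* compact. The difference quotients of $M_i$ in a direction $h$ decrease, and so converge in norm, to $\max\{Th:T\in\partial M_i(\bar z)\}$ [23]. It follows that $\mu_i\partial M_i(\bar z)$ and $\partial(\mu_i\circ M_i)(\bar z)$ have the same support function, and so coincide. Substitution gives the stated inclusion. ∎

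## 4. Summary

Differences of convex order Lipschitz operators need not be compact or locally condensing. In a separable reflexive Banach lattice, however, their singular points can be avoided along proper homotopies, and this produces an integer degree. For order complete Banach lattices, invariance of domain for locally proper admissible mappings characterizes order continuity of the norm. Without local properness it characterizes compactness of order intervals. For order continuous norms, a stability estimate gives both solvability and multipliers. We do not know whether Theorem 1, or even Corollary 1, remains true when $g_1-g_2$ is replaced by an arbitrary order Lipschitz mapping.
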